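# Zero Delay Is the Worst Case for the Stability of Averaged Incremental and Coordinate Descent, but Not of Their Combination

Claude

*Autonomous unpublished manuscript*

Abstract— **We study asynchronous methods in which a coordinator averages its iterate with a stale iterate that a worker has updated by a random partial gradient step. These methods are known to tolerate all bounded delays when the step-size is small. We ask whether delays can destabilize *any* step-size that works without delay, and answer the question for quadratic objectives. If only components or only blocks are sampled, each iterate is sent to one worker, and the expected step of a worker does not overshoot, then the mean-square stability threshold over all delay sequences equals the undelayed threshold. The delays need not be bounded. If the noise covariance is proportional to the Hessian, the residual error is also largest without delay. The condition on overshoot is sharp. When components and blocks are sampled together, the conclusion fails: a constant delay can reduce the threshold by an arbitrarily large factor.**

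## I. Introduction

Stale gradients usually shrink the range of stable step-sizes. For plain asynchronous gradient descent, Giladi et al. have shown that the stability threshold is inversely proportional to the delay [1]. Convergence analyses commonly tie the step-size to the delays or to the number of workers [2], [3], although a delay-independent constant step-size has recently been shown to attain the best known oracle complexity [4].

Another remedy is to let workers return updated iterates, which the coordinator averages with its own [5]. Aytekin, Feyzmahdavian and Johansson have combined this rule with random sampling of component functions and coordinate blocks [6]. For a small step-size that does not depend on the delays, they prove linear convergence to a ball around the optimum, and they observe numerically that delays leave the residual error unchanged. The same averaging rule is used in federated learning [7], and Wu et al. have obtained delay-free step-size conditions for a related coordinate method [8]. These conditions are sufficient. They do not tell how much of the undelayed stability region survives.

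Without delay, that region is known exactly for stochastic gradient descent on quadratics [9], [10]. In control theory, undelayed stability is known to imply delayed stability for positive systems [11], and Tanaka et al. have extended this principle to cone-preserving systems, with an application to mean-square stability [12]. Those results do not cover averaging, where the next covariance depends on the correlation between the current and the stale iterate.

In this paper, we show that the principle nevertheless holds for averaged incremental descent and for averaged block-coordinate descent. To our knowledge, this is the first necessary and sufficient step-size condition for these stochastic methods under time-varying delays. We then show that it fails for the combined method of [6]. We use the loop-gain description of multiplicative noise (see, e.g., [13]) and, like [2], the fact that each iterate is dispatched once. The new ingredient is a bound on the overlap of two paths through the schedule, valid both forward and backward in time.

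Section II describes the algorithm and states the main results. Section III compares them with existing guarantees, Section IV examines each hypothesis, and Section V concludes.

### A. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $I=(U_1,\dots,U_B)$ is a partition of the $n\times n$ identity into blocks of columns. Symmetric matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, the norm $\|\cdot\|_F$ and the semidefinite order $\preceq$. We write $\operatorname{diag}(X)$ for the diagonal part of $X$.

A linear map $\mathcal S$ on symmetric matrices is *positive* if it preserves positive semidefiniteness. We use three standard facts.

**F1)** The spectral radius of a positive map is one of its eigenvalues [14, Ch. 1].

**F2)** A positive map $\mathcal S$ has spectral radius below one if and only if its adjoint satisfies $\mathcal S^*(P)\prec P$ for some $P\succ0$.

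**F3)** A non-negative matrix with all row and column sums at most $c$ has spectral norm at most $c$ (Schur's test).

## II. Exact Delay-Insensitivity

We minimize

$$f(x)=\sum_{m=1}^M f_m(x),\qquad f_m(x)=\tfrac12x^\top Q_mx+r_m^\top x,$$

with $Q=\sum_mQ_m$, under the following assumptions:

**A1)** $0\preceq Q_m\preceq L_mI$ with $L_m>0$,

**A2)** $U_b^\top QU_b\preceq l_bI$,

**A3)** the smallest and largest eigenvalues of $Q$ are $\mu>0$ and $L$.

Let $x^\star$ be the minimizer, $f^\star=f(x^\star)$ and $S=\sum_mL_m\sum_bl_b$. Algorithm 1 is the method of [6].

> **Algorithm 1** Averaged incremental block-coordinate descent
>
> **Inputs:** $x(0)\in\mathbb R^n$, $\theta\in(0,1]$, $\alpha>0$.
>
> **for** $t=0,1,\dots$ **do**
>
> 1. Draw $(i,j)$, independently of the past, with $\Pr\{i=m,\,j=b\}=L_ml_b/S$.
> 2. Set $y=x(t-\tau(t))$.
> 3. Set $x(t+1)=(1-\theta)x(t)+\theta\big(y-\frac{\alpha}{L_il_j}U_jU_j^\top\nabla f_i(y)\big)$.
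>
> **end for**

The case $B=1$ is incremental descent, and $M=1$ is block-coordinate descent. As in the analysis of [6], the delays do not depend on the samples: the *schedule* $d(t)=t-\tau(t)\in\{0,\dots,t\}$ is fixed in advance.

We call a schedule *single-read* if it takes the value $0$ a finite number $W$ of times and every other value at most once. This holds whenever $W$ workers start from $x(0)$ and each new iterate is sent to one worker, which is the protocol described in [6]. Such schedules may have unbounded delays. They include the *constant delays* $d(t)=\max\{t-\tau,0\}$.

Put $\beta=1-\theta$, $\gamma=\theta\alpha$ and $z(t)=x(t)-x^\star$. Then

$$z(t+1)=\beta z(t)+\theta\big(I-\alpha G(t)\big)z(d(t))-\gamma\xi(t),\tag{1}$$

where $(G(t),\xi(t))$ are independent copies of

$$G=\frac{U_jU_j^\top Q_i}{L_il_j},\qquad \xi=\frac{U_jU_j^\top\nabla f_i(x^\star)}{L_il_j}.$$

We have $\mathbb E\xi=0$ and $H:=\mathbb EG=Q/S$.

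The algorithm is *mean-square stable* for a schedule if every solution of (1) with the term $\xi$ removed satisfies $\mathbb E\|z(t)\|^2\to0$. When all $\nabla f_m(x^\star)$ vanish, this is convergence to $x^\star$.

Without delay, the second moment of such a solution evolves by the positive map

$$\mathcal T_\gamma(X)=(I-\gamma H)X(I-\gamma H)+\gamma^2\mathcal N(X),\qquad \mathcal N(X)=\mathbb E\big[(G-H)X(G-H)^\top\big].$$

By F2), stability means that $\mathbb E[(I-\gamma G)^\top P(I-\gamma G)]\prec P$ for some $P\succ0$. This holds for small $\gamma>0$ with $P=I$. The left side is convex in $\gamma$ and equals $P$ at $\gamma=0$. Hence there is a threshold $\alpha^\star$ such that the undelayed algorithm is stable exactly when $\theta\alpha<\alpha^\star$. Since the mean must converge, $\alpha^\star\le2S/L$.

Our main result shows that the same threshold governs all single-read schedules. Its hypothesis $\alpha\le S/L$ says that $I-\alpha H\succeq0$, that is, the expected step of a worker does not overshoot. Individual steps may overshoot by a large factor. We write $|z|=\|z\|$ if $B=1$, and $|z|=\|Q^{1/2}z\|$ otherwise.

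**Theorem 1:** Assume that $M=1$ or $B=1$, and that $\alpha\le S/L$. Then Algorithm 1 is mean-square stable for every single-read schedule if and only if

$$\theta\alpha<\alpha^\star.$$

In that case, let $\delta=1-\theta\alpha/\alpha^\star$ and $g=\theta\alpha\mu/S$. If also $\tau(t)\le\tau_{\max}$, the solutions of (1) with $\xi$ removed satisfy

$$\mathbb E|z(t)|^2\le\frac{4W}{\delta}\sqrt{\frac ng}\,\exp\Big(-\frac{\delta g\,t}{8(1+\theta\tau_{\max})}\Big)|z(0)|^2.\tag{2}$$

*Proof:* See Appendix A. ∎

Delays therefore cost no stability margin. They slow the guaranteed rate by the factor $1+\theta\tau_{\max}$, in place of the factor $1+\tau_{\max}$ in [6].

We turn to the residual error. If $M=1$, then $\xi=0$ and there is none. For $B=1$, the following comparison holds with constant one.

**Theorem 2:** Assume that $B=1$, $\alpha\le S/L$ and $\theta\alpha<\alpha^\star$. Let $C\succeq\mathbb E[\xi\xi^\top]$, and let $\bar X$ solve $\bar X=\mathcal T_\gamma(\bar X)+\gamma^2C$. Then, for every single-read schedule and every $x(0)$,

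$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\big[z(t)^\top Cz(t)\big]\le\operatorname{tr}(C\bar X).\tag{3}$$

In particular, if $\mathbb E[\xi\xi^\top]$ is a positive multiple of $Q$, then the long-run average of $\mathbb Ef(x(t))-f^\star$ is largest without delay.

*Proof:* See Appendix B. ∎

Here $\bar X$ is the stationary covariance of the undelayed method with noise covariance $C$. For general noise, one bounds function values by taking $C$ to be a multiple of $Q$.

**Remark 1:** Delay can reduce the residual error substantially. Let $n=1$ and $L_m=Q_m$, so that $G=H$, and put $a=1-\alpha H$. By (13) below, the ratio of the stationary errors with constant delay $\tau$ and with no delay tends to

$$\sqrt{\frac{1-(\beta+\theta a)^2}{1-(\beta-\theta a)^2}}\tag{4}$$

as $\tau\to\infty$. This equals one for $\theta=1$, the value used in the delay experiment of [6]. For fixed $\theta<1$, it is $O(\sqrt\alpha)$ as $\alpha\to0$.

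## III. Comparison with Existing Delay-Free Guarantees

Consider randomized coordinate descent: $M=1$, scalar blocks, $l_b=Q_{bb}$ and $L_1=L$. With $\omega=\theta\alpha/L$, the update is

$$x(t+1)=(1-\theta)x(t)+\theta y-\frac{\omega}{Q_{jj}}U_jU_j^\top\nabla f(y).$$

Without delay, a step changes $f$ by $-\omega(2-\omega)(U_j^\top\nabla f)^2/(2Q_{jj})$, so $\alpha^\star=2L$. The condition $\alpha\le S/L$ reads $\theta\ge\omega L/\operatorname{tr}Q$. For such $\theta$, Theorem 1 shows that the classical range $0<\omega<2$ is the exact range of convergence over all single-read schedules.

Take $\omega=1$ and $\theta=L/\operatorname{tr}Q$. Neither parameter depends on the delays or on the number of workers. Up to logarithmic factors, the iteration counts are as follows.

| Guarantee | Order of the iteration count |
|---|---|
| Aytekin et al. [6, Theorem 1] | $(1+\tau_{\max})L\operatorname{tr}Q/\mu^2$ |
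| Wu et al. [8, Theorem 1 and Lemma 6] | $(nL+\tau_{\max}L)/\mu$ |
| Theorem 1 | $(\operatorname{tr}Q+\tau_{\max}L)/\mu$ |

The term $\operatorname{tr}Q/\mu$ is the usual count for serial randomized coordinate descent, and it can be almost $n$ times smaller than $nL/\mu$. The first two guarantees apply more widely, since they allow non-quadratic objectives and repeated reads of an iterate.

## IV. Limits of Delay-Insensitivity

The condition on overshoot cannot be relaxed.

**Theorem 3:** For every $\theta\in(0,1)$ and $c\in(1,2)$, there is a problem with $B=1$, and one with $M=1$, such that Algorithm 1 with $\alpha=cS/L$ is mean-square stable without delay and unstable for some constant delay.

*Proof:* See Appendix C. ∎

The restriction to one kind of sampling is also essential. No constant safety factor can replace it.

**Theorem 4:** For every $R\ge1$, there are a problem with $L/\mu\le2$, scalar blocks and uniform sampling ($L_m=l_b=1$), and parameters with

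$$\alpha\le S/L,\qquad \theta\alpha<\alpha^\star/R,$$

such that Algorithm 1 is not mean-square stable for some constant delay.

*Proof:* See Appendix D. ∎

The reason is that $U_jU_j^\top Q_i$ is not symmetric, so the sampling noise can measure the error in one direction and perturb it in another. In our example, undelayed gradient steps quickly hide the perturbation from the measuring direction. With delay, it stays visible and is amplified.

Finally, we allow an iterate to be read several times.

**Theorem 5:** Algorithm 1 is mean-square stable for every schedule with bounded delays if either

(a) $\alpha<\alpha^\star$, or

(b) $M=1$ or $B=1$, and $\dfrac{\theta\alpha}{\alpha^\star}+\dfrac{\alpha L}{2S}<1$.

Conversely, such stability requires $\theta\alpha<\alpha^\star$ and $\alpha\le2S/L$.

*Proof:* See Appendix E. ∎

For incremental descent and for block-coordinate descent, the threshold on $\alpha$ over all bounded delays is thus within a factor two of $\min\{\alpha^\star/\theta,\,2S/L\}$.

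## V. Conclusions

On quadratics, averaged incremental descent and averaged block-coordinate descent keep their undelayed stability threshold under every single-read schedule, provided the expected worker step does not overshoot. Their combination can lose an arbitrarily large factor. We have not determined whether the exact threshold persists under repeated reads, where Theorem 5 leaves a factor of two. Non-quadratic objectives and sample-dependent delays are not covered.

## Appendix

We work in an orthonormal eigenbasis of $H$, with eigenvalues $h_k$, and put $A=I-\alpha H$, $a_k=1-\alpha h_k$ and $q_k=\beta+\theta a_k=1-\gamma h_k$.

For a number $a$, consider the directed graph on $\{0,1,2,\dots\}$ that has, for each $t$, an edge $t\to t+1$ of weight $\beta$ and an edge $d(t)\to t+1$ of weight $\theta a$. The weight of a path is the product of its edge weights. Let $w_{t,s}(a)$ be the total weight of the paths from $s$ to $t$, with $w_{s,s}=1$. Let $\Phi_{t,s}$ be the diagonal matrix with entries $w_{t,s}(a_k)$. Unrolling (1) gives

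$$z(t)=\Phi_{t,0}z(0)-\gamma\sum_{s=1}^t\Phi_{t,s}\eta(s-1),\qquad \eta(t)=(G(t)-H)z(d(t))+\xi(t).\tag{5}$$

The $\eta(t)$ are martingale differences. With $\xi$ removed, $X(t)=\mathbb E[z(t)z(t)^\top]$ therefore satisfies

$$X(t)=\Phi_{t,0}X(0)\Phi_{t,0}+\gamma^2\sum_{s=1}^t\Phi_{t,s}\,\mathcal N\big(X(d(s-1))\big)\,\Phi_{t,s}.\tag{6}$$

The proofs rest on three lemmas. The first says that paths overlap most when there is no delay. It has a weight $\sigma\ge1$, and we put $\chi=\beta\sigma+\theta\sigma^{1+\tau_{\max}}$. When $\sigma=1$, no delay bound is needed, and $\chi$ and all powers of $\sigma$ equal one.

**Lemma 1:** Consider a single-read schedule. Let $a,a'\in[0,1)$, $q=\beta+\theta a$ and $q'=\beta+\theta a'$, and assume $\chi q,\chi q'<1$. Put $\tilde w_{t,s}=\sigma^{t-s}w_{t,s}$. Then, for all $s,s',t,t'\ge1$,

$$\sum_{p\ge1}\tilde w_{p,s}(a)\tilde w_{p,s'}(a')\le\frac1{1-\chi^2qq'},\qquad \sum_{p\ge1}\tilde w_{t,p}(a)\tilde w_{t',p}(a')\le\frac1{1-\chi^2qq'}.$$

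*Proof:* The $\tilde w$ are the path weights obtained by multiplying each edge weight by $\sigma$ to the power of the edge's length. Every vertex other than $0$ has one incoming edge of each kind. Since the schedule is single-read, it also has at most one outgoing edge of each kind. Its total incoming weight and its total outgoing weight are thus each at most

$$\beta\sigma+\theta a\sigma^{1+\tau_{\max}}\le\chi q.$$

This inequality holds because the difference of the two sides is $\beta\theta(1-a)(\sigma^{1+\tau_{\max}}-\sigma)$.

Fix $T$. Let $F(s,s')$ be the first sum restricted to $p\le T$. It vanishes if $s$ or $s'$ exceeds $T$, so it has a maximum $\bar F\ge1$.

If $s<s'$, the term $p=s$ vanishes. Splitting the paths from $s$ by their first edge gives $F(s,s')\le\chi q\bar F<\bar F$. The case $s>s'$ is symmetric. The maximum is therefore attained with $s=s'$. There, the term $p=s$ equals one, and splitting both paths gives $\bar F\le1+\chi^2qq'\bar F$. Letting $T\to\infty$ proves the first bound.

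The second follows by the same argument on the vertices $1,\dots,T$, with all edges reversed. ∎

If $B=1$, then $G$ is symmetric. If $M=1$, the substitution $z\mapsto Q^{1/2}z$ replaces $G$ by the symmetric matrix $Q^{1/2}U_jU_j^\top Q^{1/2}/(L_1l_j)$, and leaves $H$ and $\alpha^\star$ unchanged. In both cases we may therefore take $G$ symmetric and $|\cdot|$ Euclidean.

For $\gamma<\alpha^\star$ we have $|q_k|<1$, and we define

$$(\mathcal DX)_{kk'}=\frac{X_{kk'}}{\sqrt{1-q_kq_{k'}}},\qquad \tilde{\mathcal N}=\gamma^2\mathcal D\mathcal N\mathcal D.$$

**Lemma 2:** If $G$ is symmetric, then

$$\alpha^\star\langle X,\mathcal NX\rangle\le\sum_{k,k'}(h_k+h_{k'}-\alpha^\star h_kh_{k'})X_{kk'}^2.\tag{7}$$

If also $\gamma<\alpha^\star$, then $\tilde{\mathcal N}$ is self-adjoint with norm at most $\gamma/\alpha^\star$.

*Proof:* Symmetry of $G$ makes $\mathcal N$, $\tilde{\mathcal N}$ and every $\mathcal T_{\gamma'}$ self-adjoint. For $0<\gamma'<\alpha^\star$, it follows that $\langle X,\mathcal T_{\gamma'}X\rangle\le\|X\|_F^2$. Letting $\gamma'\to\alpha^\star$ gives (7).

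Since $1-q_kq_{k'}=\gamma(h_k+h_{k'}-\gamma h_kh_{k'})$, applying (7) to $X=\mathcal DY$ gives

$$\langle Y,\tilde{\mathcal N}Y\rangle\le(\gamma/\alpha^\star)\|Y\|_F^2.$$

The map $\tilde{\mathcal N}$ is similar to $\gamma^2\mathcal D^2\mathcal N$, which is positive because $\mathcal D^2X=\sum_{p\ge0}(I-\gamma H)^pX(I-\gamma H)^p$. By F1), the largest eigenvalue of $\tilde{\mathcal N}$ is its norm. ∎

For a constant delay $\tau$ and $s\ge1$, the quantities $w_{s+p,s}$ and $\Phi_{s+p,s}$ do not depend on $s$. We denote them by $w_p$ and $\Phi_p$.

**Lemma 3:** Consider (1) with $\xi$ removed and a constant delay $\tau$. Suppose that vectors $u,v$ satisfy $\mathcal N(X)\succeq(v^\top Xv)uu^\top$ for all $X\succeq0$, and that

$$\Gamma:=\gamma^2\sum_{p\ge0}(v^\top\Phi_pu)^2>1.$$

Then $\mathbb E\|z(t)\|^2$ is unbounded when $z(0)=v$.

*Proof:* Put $y(t)=v^\top X(t)v$ and $c_p=\gamma^2(v^\top\Phi_pu)^2$. By (6),

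$$y(t)\ge\sum_{s=\tau+1}^tc_{t-s}\,y(s-1-\tau).$$

Choose $\rho\in(0,1)$ with $\rho^{\tau+1}\sum_pc_p\rho^p>1$. If $y$ were bounded, $\sum_t\rho^ty(t)$ would be finite and positive. Multiplying the inequality by $\rho^t$ and summing would show that this number exceeds itself. ∎

### A. Proof of Theorem 1

The undelayed schedule is single-read, which proves necessity. Suppose now that $\gamma<\alpha^\star$. Since $\alpha\le S/L$, we have $a_k\in[0,1)$, $g\le\theta$ and $g\le1-q_kq_{k'}\le1$.

*Choice of weight.* Define

$$\vartheta=\max_{k,k'}\frac{1-q_kq_{k'}}{1-\chi^2q_kq_{k'}},\qquad \nu=\vartheta\,\sigma^{2(1+\tau_{\max})}.$$

To prove stability, take $\sigma=1$, so that $\nu=1$. To prove (2), take

$$\ln\sigma=\frac{\delta g}{16(1+\theta\tau_{\max})}.$$

Then $(1+\tau_{\max})\ln\sigma\le\delta/16$. Using $e^x-1\le16x/15$ on $[0,1/16]$, we get $\chi-1\le\delta g/15$, and hence $\chi^2-1\le\delta g/7$. It follows that

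$$1-\chi^2q_kq_{k'}\ge(1-\delta/7)(1-q_kq_{k'})>0.$$

Moreover, $\sigma^{2(1+\tau_{\max})}\le e^{\delta/8}\le(1-\delta/8)^{-1}$. For both choices of $\sigma$, Lemma 1 therefore applies, and

$$\nu\le\frac1{1-\delta/3}\le\frac32,\qquad \nu(1-\delta)\le1-\frac{2\delta}3.\tag{8}$$

*The feedback loop.* Fix $T$. Give sequences of symmetric matrices indexed by $1,\dots,T$ the norm $\|Z\|_T^2=\sum_t\|Z(t)\|_F^2$, and define

$$(\mathcal KZ)_{kk'}(t)=(1-q_kq_{k'})\sum_{s=1}^t\tilde w_{t,s}(a_k)\tilde w_{t,s}(a_{k'})Z_{kk'}(s).$$

For each entry $(k,k')$, this is multiplication by a non-negative $T\times T$ matrix. By Lemma 1, its row and column sums are at most $\vartheta$. Hence $\|\mathcal K\|\le\vartheta$ by F3).

With $Y(t)=\sigma^{2t}\mathcal D^{-1}X(t)$, equation (6) becomes

$$Y=Y^0+\mathcal KZ,\qquad Z(s)=\sigma^{2(1+\tau(s-1))}\,\tilde{\mathcal N}\,Y(d(s-1)),\tag{9}$$

where

$$Y^0_{kk'}(t)=\sqrt{1-q_kq_{k'}}\;\tilde w_{t,0}(a_k)\tilde w_{t,0}(a_{k'})\,z_k(0)z_{k'}(0).$$

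The schedule is single-read and $\|Y(0)\|_F\le|z(0)|^2$. Lemma 2 thus gives

$$\|Y\|_T\le\|Y^0\|_T+\nu(1-\delta)\big(\|Y\|_T+\sqrt W\,|z(0)|^2\big).\tag{10}$$

*The initial term.* All incoming weights are below one, so $\tilde w_{t,0}\le1$. The outgoing weight of vertex $0$ is at most $\sigma^{1+\tau_{\max}}(\beta+\theta W)\le\sigma^{1+\tau_{\max}}W$. Splitting paths by their first edge and using Lemma 1, we find

$$(1-q_kq_{k'})\sum_{t\ge1}\tilde w_{t,0}(a_k)\tilde w_{t,0}(a_{k'})\le\nu W^2.$$

The summands lie in $[0,1]$, so the same bound holds with each of them squared. Hence $\|Y^0\|_T\le\sqrt\nu\,W|z(0)|^2$.

Combining this with (8) and (10) yields

$$\|Y\|_T\le\frac{4W}\delta|z(0)|^2\quad\text{for all }T.\tag{11}$$

By the Cauchy–Schwarz inequality,

$$\mathbb E|z(t)|^2=\sigma^{-2t}\sum_k\frac{Y_{kk}(t)}{\sqrt{1-q_k^2}}\le\sigma^{-2t}\sqrt{\frac ng}\,\|Y(t)\|_F.$$

For $\sigma=1$, (11) implies $Y(t)\to0$, which proves stability. The second choice of $\sigma$ gives (2). ∎

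### B. Proof of Theorem 2

A solution of (1) is the sum of a solution with $\xi$ removed and the solution starting at zero. The former tends to zero in mean square by Theorem 1. By Minkowski's inequality, it suffices to treat $z(0)=0$.

Then $\mathbb Ez(t)=0$. Since $z(d(t))$ is independent of $(G(t),\xi(t))$, the covariance of $\eta(t)$ is $\mathcal N(X(d(t)))+\mathbb E[\xi\xi^\top]$. By (5) and induction, replacing $\mathbb E[\xi\xi^\top]$ by $C$ in the recursion for $X(t)$ can only increase $X(t)$ in the semidefinite order. We make this replacement.

Take $\sigma=1$, and put $V(s)=Y(d(s-1))$ and $\hat C=\gamma^2\mathcal DC$. In place of (9), we have

$$Y=\mathcal KZ,\qquad Z(s)=\tilde{\mathcal N}V(s)+\hat C.$$

Since $Y(0)=0$, the schedule is single-read and $\|\mathcal K\|\le1$,

$$\|V\|_T\le\|Y\|_T\le\|Z\|_T.\tag{12}$$

The matrix $\bar Y=\mathcal D^{-1}\bar X$ satisfies $\bar Y=\tilde{\mathcal N}\bar Y+\hat C$. With $\Delta(s)=\bar Y-V(s)$, we therefore have $Z(s)=\bar Y-\tilde{\mathcal N}\Delta(s)$. Expanding $\|V\|_T^2\le\|Z\|_T^2$ and using that $\tilde{\mathcal N}$ is self-adjoint gives

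$$2\sum_{s=1}^T\langle\hat C,\Delta(s)\rangle\ge\|\Delta\|_T^2-\|\tilde{\mathcal N}\Delta\|_T^2\ge0.$$

Consequently,

$$\sum_{t=0}^{T-1}\operatorname{tr}\big(CX(d(t))\big)\le T\operatorname{tr}(C\bar X).$$

All terms are non-negative, and at most $W-1$ of the indices $0,\dots,T-1$ are missing from $d(0),\dots,d(T-1)$. By (12) and Lemma 2, $\|Y\|_T\le\sqrt T\,\|\hat C\|_F/\delta$, so each missing term is $O(\sqrt T)$. Dividing by $T$ proves (3).

The last claim follows by taking $C=\mathbb E[\xi\xi^\top]$, since $f(x)-f^\star=\frac12z^\top Qz$ and the undelayed second moment tends to $\bar X$. ∎

### C. Proof of Theorem 3

For a constant delay $\tau$ and $|a|<1$, we have $\sum_pw_p\zeta^p=(1-\beta\zeta-\theta a\zeta^{\tau+1})^{-1}$. By Parseval's identity,

$$\sum_pw_p^2=\frac1{2\pi}\int_0^{2\pi}\Psi\big(\phi,(\tau+1)\phi\big)\,d\phi,\qquad \Psi(\phi,\psi)=\big|1-\beta e^{\mathrm i\phi}-\theta ae^{\mathrm i\psi}\big|^{-2}.$$

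The function $\Psi$ is continuous on the torus. Approximation by trigonometric polynomials shows that the right side tends to the mean of $\Psi$ as $\tau\to\infty$. Integrating first over $\psi$ gives

$$\lim_{\tau\to\infty}\sum_pw_p^2=\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{|1-\beta e^{\mathrm i\phi}|^2-\theta^2a^2}=\frac1{\sqrt{\big(1-(\beta+\theta a)^2\big)\big(1-(\beta-\theta a)^2\big)}}.\tag{13}$$

Let $f(x)=\frac12\sum_k\lambda_kx_k^2$, where $1=\lambda_1\ge\lambda_k>0$. The sum $\Lambda=\sum_k\lambda_k$ can be any number above one. Use either one block with $l_1=1$ and the components $\frac12\lambda_kx_k^2$ with $L_k=\lambda_k$, or one component with $L_1=1$ and scalar blocks with $l_k=\lambda_k$.

In both cases, $G$ is the projection on coordinate $k$ with probability $\lambda_k/\Lambda$. Thus $S=\Lambda$, $L=1$ and $\alpha^\star=2$.

With $\alpha=c\Lambda$, the first coordinate obeys a scalar recursion of the form (1), with $a=1-c\in(-1,0)$ and $\mathcal N(X)=\Lambda^{-2}(\Lambda-1)X$. In Lemma 3 we may take

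$$\Gamma=\theta^2c^2(\Lambda-1)\sum_pw_p^2.$$

At $\Lambda=2/(\theta c)>1$, the prefactor equals $\theta c(2-\theta c)=1-(\beta+\theta a)^2$. By (13), $\Gamma$ tends to the quantity (4), which exceeds one because $\beta\theta a<0$.

Fix $\tau$ with $\Gamma>1$, and decrease $\Lambda$ slightly. Then $\Gamma>1$ still holds, while $\theta\alpha=\theta c\Lambda<2=\alpha^\star$. Lemma 3 completes the proof. ∎

### D. Proof of Theorem 4

*A short-lived response.* Let $K=\lceil12R\rceil$. Choose distinct $\lambda_1,\dots,\lambda_K\in[\frac12,1]$ with sum $\Lambda$, and define real numbers $c_k$ by the partial fraction expansion

$$\frac1{2\Lambda}\Big(1-\prod_{k=1}^K\frac{s-\lambda_k}{s+\lambda_k}\Big)=\sum_{k=1}^K\frac{c_k}{s+\lambda_k}.$$

Multiplying by $s$ and letting $s\to\infty$ gives $\sum_kc_k=1$. At each $s=\lambda_k$, both sides equal $1/(2\Lambda)$. Hence $\varphi(t)=\sum_kc_ke^{-\lambda_kt}$ satisfies

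$$\varphi(0)=1,\qquad \int_0^\infty\varphi(t)^2dt=\sum_{k,k'}\frac{c_kc_{k'}}{\lambda_k+\lambda_{k'}}=\frac1{2\Lambda}\le\frac1K.$$

*The Hessian.* In dimension $n=B\ge K$, take the diagonal matrix $Q$ with entries $\lambda_1,\dots,\lambda_K,1,\dots,1$, and the vectors

$$u_0=K^{-1/2}(1,\dots,1,0,\dots,0)^\top,\qquad v=K^{1/2}(c_1,\dots,c_K,0,\dots,0)^\top,$$

where $u_0$ has $K$ non-zero entries. Then $\|u_0\|=1$, $v^\top u_0=1$ and $v^\top e^{-Qt}u_0=\varphi(t)$.

Since $v-u_0\perp u_0$, we may rotate $Q$, $u_0$ and $v$ so that $u_0=U_1$ and $v=(1,\epsilon,\dots,\epsilon)^\top$, where $\epsilon^2=(\|v\|^2-1)/(B-1)$. The blocks are these new coordinates. As $\|v\|$ does not depend on $B$, we can fix $B$ so large that $\epsilon^2\|v\|^2\le1/K$.

Put $D=\operatorname{diag}(vv^\top)$. Since $D\preceq U_1U_1^\top+\epsilon^2I$ and $Q\succeq\frac12I$,

$$\int_0^\infty v^\top e^{-Qt}De^{-Qt}v\,dt\le\frac1K+\epsilon^2\|v\|^2\le\frac2K.\tag{14}$$

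*The components.* Let $\kappa=1/(2\|v\|^2)$, $r_m=0$ and

$$Q_m=\frac{Q-\kappa vv^\top}{M}+\mathbf 1_{\{m=1\}}\,\kappa vv^\top.$$

Then $0\preceq Q_m\preceq Q\preceq I$, so A1)–A3) hold with $L_m=l_b=1$. Take $\alpha=S=MB\le S/L$. We have

$$\alpha G=BU_jU_j^\top\Big(Q+\big(M\mathbf 1_{\{i=1\}}-1\big)\kappa vv^\top\Big),$$

where $M\mathbf 1_{\{i=1\}}-1$ has mean zero and variance $M-1$, and is independent of $j$. With $N=B(M-1)\kappa^2$, this gives

$$\alpha^2\mathcal N(X)=\big[B\operatorname{diag}(QXQ)-QXQ\big]+N(v^\top Xv)D.\tag{15}$$

Set $\rho=K/(3N)$ and $\theta=\rho/R$. Both tend to zero as $M\to\infty$.

*Stability without delay.* Let $P=\int_0^\infty e^{-Qt}(vv^\top+\epsilon'I)e^{-Qt}dt$, so that $QP+PQ=vv^\top+\epsilon'I$. By (14), we can fix $\epsilon'>0$, independently of $M$, such that $\operatorname{tr}(DP)\le3/K$. By (15),

$$\begin{aligned}\mathcal T_{\rho\alpha}^*(P)&=P-\rho(vv^\top+\epsilon'I)+\rho^2N\operatorname{tr}(DP)vv^\top+\rho^2BQ\operatorname{diag}(P)Q\\&\preceq P-\rho\epsilon'I+\rho^2BQ\operatorname{diag}(P)Q.\end{aligned}$$

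Fix $M$ so large that the right side is $\prec P$ and $\theta<1$. By F2), $R\theta\alpha=\rho\alpha<\alpha^\star$.

*Instability with delay.* The bracket in (15) equals $\mathbb E[(BU_jU_j^\top-I)QXQ(BU_jU_j^\top-I)]$, so it is positive semidefinite when $X\succeq0$. Since $D\succeq U_1U_1^\top$, we may take $u=\sqrt N\,U_1/\alpha$ in Lemma 3.

A path spanning at most $\tau$ time steps cannot use a delayed edge, so $\Phi_p=\beta^pI$ for $p\le\tau$. Therefore

$$\Gamma\ge\theta^2N\sum_{p=0}^\tau\beta^{2p}.$$

As $\tau\to\infty$, the right side tends to $\theta N/(2-\theta)\ge K/(6R)\ge2$. Lemma 3 gives instability for all large $\tau$. ∎

### E. Proof of Theorem 5

Consider the positive map $\mathcal S(X)=AXA+\theta\alpha^2\mathcal N(X)$. We claim that $\mathcal S^*(P)\preceq\rho P$ for some $P\succ0$ and $\rho\in(0,1)$.

In case (a), this follows from F2) and $\mathcal S^*(P)\preceq\mathcal T_\alpha^*(P)$. In case (b), take $G$ symmetric, so that $\mathcal S$ is self-adjoint. By (7) and $h_kh_{k'}\le\frac L{2S}(h_k+h_{k'})$,

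$$\langle X,X-\mathcal SX\rangle\ge\alpha\Big(1-\frac{\alpha L}{2S}-\frac{\theta\alpha}{\alpha^\star}\Big)\sum_{k,k'}(h_k+h_{k'})X_{kk'}^2>0$$

for $X\ne0$. The claim follows from F1) and F2).

Let $E(t)=\mathbb E[z(t)^\top Pz(t)]$, with $\xi$ removed. Separating the conditional mean of $z(t+1)$ from its fluctuation, and using convexity on the mean, we obtain

$$E(t+1)\le\beta E(t)+\theta\,\mathbb E\big[z(d(t))^\top\mathcal S^*(P)z(d(t))\big]\le\beta E(t)+\theta\rho E(d(t)).$$

As in [6, Lemma 1], induction gives $E(t)\le(\beta+\theta\rho)^{t/(1+\tau_{\max})}E(0)$, which proves stability.

Conversely, the undelayed schedule forces $\theta\alpha<\alpha^\star$. For the schedule $d(t)=p\lfloor t/p\rfloor$, the mean of $z$ along the top eigenvector of $H$ is multiplied every $p$ steps by

$$\beta^p+(1-\beta^p)(1-\alpha L/S).$$

If $\alpha>2S/L$, this factor is below $-1$ for large $p$. ∎
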